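# Sharp Thresholds for the Quadratic Surface Support Vector Machine with L1 Norm Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi, Gao, Han and Lim proved that their $\ell_1$ norm regularized quadratic surface support vector machine reduces to the standard SVM when the penalty $\lambda$ is large. They also asserted that a large penalty detects a sparse Hessian. We find sharp thresholds for both properties. For the first, we determine the least admissible $\lambda$, bound it optimally by the radius and the margin, and show that it is asymptotic to $5.06\ldots\, m^3n^{-5/2}\sqrt{\log n}$ for $m$ Gaussian samples with $n$ features. The second assertion is false in general. On Gaussian data, the hard margin model excludes all irrelevant features from the Hessian when $n\ll m<m^*$ and fails to do so when $m>m^*$, where $m^*$ is an explicit multiple of $n^{3/2}/\sqrt{\log n}$. A suitable ratio of the two soft margin penalties removes this upper limit.

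***Keywords.*** quadratic support vector machines, L1 norm regularization, support recovery, phase transition

## 1 Introduction

The support vector machine (SVM) [3] separates two classes by a hyperplane of maximal margin. When a curved boundary is needed, one can fit a quadratic surface directly and avoid choosing a kernel. This idea is due to Dagher [4], and Luo et al. [9] gave its soft margin form. The price is a Hessian $W$ with $n(n+1)/2$ free entries.

Mousavi, Gao, Han and Lim [13] penalized the $\ell_1$ norm of these entries with a weight $\lambda$. Their Theorem 4.6 shows that the model returns the SVM hyperplane on linearly separable data when $\lambda$ is large, and they give a sufficient value of $\lambda$. Their Corollary 4.6.2 states that large penalties capture a sparse generating Hessian for almost every quadratically separable data set. The Universum extension [12] quotes both statements. Work on the $\ell_0$ and 0–1 loss variants [14, 8] concentrates on optimality conditions and algorithms. We know of no work that determines how large $\lambda$ must be or when detection takes place.

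Much more is known about linear classifiers on Gaussian data. Opper et al. [15] studied the maximal margin classifier by the replica method, and the constant $\kappa$ below corresponds to the large sample limit of their calculation. Gordon's inequality [6] gives rigorous asymptotics when $m$ is proportional to $n$ [5, 11], and it gives the error rate of the maximal $\ell_1$ margin classifier [16]. We borrow from this literature the use of Gordon's inequality to locate an optimizer [17]. We also use the primal–dual witness argument for support recovery [18].

Our contributions are the following.

1. For every data set we determine the least penalty $\lambda^*$ at which the model reduces to the SVM. We prove $\lambda^*\le mR^2/\gamma^2$ for data of radius $R$ and margin $\gamma$, and equality can hold (Theorem 4.1). On Gaussian data we find $\lambda^*$ to first order (Theorem 4.6). There the value in [13] is too large by a factor of order at least $n\sqrt{m/\log n}$.

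2. We disprove the detection statement of [13] and replace it by a phase transition with an exact constant (Theorem 4.9). With a hard margin and large $\lambda$, additional noiseless samples destroy the sparsity pattern at $m^*\asymp n^{3/2}/\sqrt{\log n}$.

3. We give a range of soft margin parameters for which detection holds whenever $m/n\to\infty$ (Theorem 4.10).

The difficulty is that these thresholds are maxima of about $n^2/2$ quadratic statistics, weighted by Lagrange multipliers that depend on all the data. We show that all nearly optimal multipliers are polynomially close to each other. The true multiplier can then be replaced by one chosen without reference to the labels.

Section 2 collects the tools, and Section 3 describes the data and the models. Section 4 contains the results. Two auxiliary proofs are in the appendices.

## 2 Notations and Preliminaries

### 2.1 Symmetric Matrices and Asymptotic Notation

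For a symmetric matrix $W$, the vector $w=\operatorname{hvec}(W)$ lists the entries $W_{jk}$ with $j\le k$. For symmetric $M$, put
$$|M|_\sharp=\max_{\|w\|_1\le1}\tfrac12\operatorname{tr}(WM)=\max\Big\{\max_{j<k}|M_{jk}|,\ \tfrac12\max_j|M_{jj}|\Big\}.$$
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The letter $C$ denotes constants independent of $m$ and $n$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\psi_j(x)=\mathbb E(x+G)_+^j$ with $G\sim N(0,1)$. Then $\psi_j'=j\psi_{j-1}$ for $j\ge2$, and
$$\psi_2=(x^2+1)\Phi+x\varphi,\qquad \psi_3=(x^3+3x)\Phi+(x^2+2)\varphi .$$
Let $\kappa\approx0.6388$ be the unique positive root of $\kappa^3\Phi(\kappa)=(1-\kappa^2)\varphi(\kappa)$. Substitution gives
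$$\psi_3(\kappa)=3\kappa\psi_2(\kappa),\qquad \psi_2(\kappa)=\varphi(\kappa)/\kappa^3. \tag{1}$$

### 2.2 Gaussian Matrices and Some Standard Results

Let $Z\in\mathbb R^{m\times d}$ and $g\in\mathbb R^m$ have independent standard normal entries, and let $z_i^T$ be the rows of $Z$. The mean and the median of a 1-Lipschitz function of $g$ differ by at most an absolute constant. Hence Gordon's inequality and Gaussian concentration give the following.

**Lemma 2.1** ([6]). *Let $K$ be a closed set of unit vectors with $\mathbb P(\max_{\alpha\in K}g^T\alpha\le\Omega)\ge1/2$. For $x>0$, with probability at least $1-e^{-x^2/2}$,*
$$\min_{\alpha\in K}\|Z^T\alpha\|\ge\sqrt d-\Omega-C-x .$$

**Lemma 2.2** ([1, Theorem I and Proposition 2.4]). *Let $K\subset\mathbb R^m$ be a closed convex cone with projection $\Pi_K$, and let $0<\eta<1$. If $\mathbb E\|\Pi_Kg\|^2\ge d+\sqrt{8m\log(4/\eta)}$, then $K\cap\ker Z^T\ne\{0\}$ with probability at least $1-\eta$.*

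Suppose that $d\sim n$ and $m\le n^{O(1)}$. A submatrix of $Z$ with $k$ rows has norm at most $\sqrt k+\sqrt d+x$ with probability at least $1-e^{-x^2/2}$. By a union bound, w.h.p. every $c\in\mathbb R^m$ with at most $n\log^2n$ nonzero entries satisfies
$$\begin{gathered}\|Z^Tc\|\le n^{1/2+o(1)}\|c\|,\qquad \|Z^T\operatorname{Diag}(c)Z\|_F\le n^{1+o(1)}\|c\|,\\ \|Z^T\operatorname{Diag}(c)Z\|\le n^{1+o(1)}\|c\|_\infty .\end{gathered} \tag{2}$$
Also, w.h.p.,
$$\max_i\big|\|z_i\|^2/d-1\big|\le C\sqrt{\log n/n}. \tag{3}$$

**Lemma 2.3.** *Let $O$ be a uniformly distributed $d\times d$ orthogonal matrix, with $d\to\infty$. Let the symmetric matrix $M$ and the vector $h$ be deterministic.*

*(a) W.h.p., $|O^TMO|_\sharp\le(C\|M\|_F\log d+|\operatorname{tr}M|)/d$.*

*(b) If $\|M\|_F\sim d$, $\operatorname{tr}M=o(d)$ and $\|M\|\le d^{1-c}$ for a fixed $c>0$, then $|O^TMO|_\sharp=(2+o_P(1))\sqrt{\log d}$.*

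*(c) $\|O^Th\|_\infty=(1+o_P(1))\|h\|\sqrt{2\log d/d}$.*

The proof uses standard arguments and is given in Appendix A. By conditioning, the lemma also applies to random $M$ and $h$ with rotation invariant laws.

## 3 Quadratic Surface Support Vector Machines

### 3.1 Training Data Set

The data are $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$ for $i=1,\dots,m$, with class sizes $m_+,m_-\ge1$ and sample mean $\bar x$. Theorem 4.1 holds for arbitrary data. The other theorems use the following model.

**(A1)** The $x_i$ are independent $N(0,I_n)$ vectors. Write $x_i=(u_i,v_i)\in\mathbb R^s\times\mathbb R^d$, with $d=n-s$. The labels are $y_i=\operatorname{sign}f(u_i)$, where $s$ and $f(u)=\frac12u^TW_0u+b_0^Tu+c_0$ are fixed.

**(A2)** The surface $\{f=0\}$ is nonempty, and $\nabla f$ does not vanish on it.

We treat the *quadratic case* $W_0\ne0$ and the *linear case* $s=1$, $f(u)=u$. Let $S=\{1,\dots,s\}$. The true Hessian $W^*$ is $W_0$ padded with zeros, and $w^*=\operatorname{hvec}(W^*)$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^s$ of degree at most $\deg f$.

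Put $t_i=|f(u_i)|$ and $z_i=y_iv_i$. The matrix $Z$ with rows $z_i^T$ is standard Gaussian and independent of the $u_i$.

Let $\varphi_s$ be the standard normal density on $\mathbb R^s$. For a polynomial $q$, define the surface integral
$$p_q(\tau)=\int_{f=\tau}\frac{q\,\varphi_s}{\|\nabla f\|}\,dA .$$
By the coarea formula, $p=p_1(0)>0$ is the density of $f(u_i)$ at zero. The functional $\nu(q)=p_q(0)/p$ is the expectation under the Gaussian law conditioned on $f=0$. Let $\bar u_k$ and $\sigma_k^2$ be the mean and variance of the $k$th coordinate under $\nu$, and let $\sigma=\max_k\sigma_k$.

**Lemma 3.1.** *For every polynomial $q$, $p_q(\tau)=p\,\nu(q)+O(|\tau|)$ as $\tau\to0$. If $q\in\mathcal P$ vanishes on $\{f=0\}$, then $q$ is a multiple of $f$.*

The proof is in Appendix B. In particular, for small $t_i$,
$$\mathbb E[q(u_i)\mid t_i]=\nu(q)+O(t_i),\qquad \mathbb E[y_iq(u_i)\mid t_i]=O(t_i). \tag{4}$$

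**Lemma 3.2.** *The following holds almost surely. Let $T$ be any set of monomials of degree at most two, and let $q$ be any nonconstant polynomial in their span. Then the vectors $(\pi(x_i))_{\pi\in T}$, over all $i$ with $|q(x_i)|=1$, are linearly independent.*

*Proof.* Any $|T|$ or fewer evaluation vectors are almost surely independent. Thus $|T|$ sample points and a choice of values $\pm1$ determine $q$. If this $q$ is nonconstant, it almost surely takes neither value at another sample point. There are finitely many such choices. ∎

### 3.2 $\ell_1$ Norm Regularized Models

The soft margin model of [13] is
$$\begin{aligned}\min_{W,b,c,\xi}\quad&\sum_{i=1}^m\|Wx_i+b\|^2+\lambda\|w\|_1+\mu\sum_{i=1}^m\xi_i\\ \text{s.t.}\quad&y_i\big(\tfrac12x_i^TWx_i+b^Tx_i+c\big)\ge1-\xi_i,\quad\xi_i\ge0,\quad i=1,\dots,m.\end{aligned}\tag{L1-SQSSVM}$$
The value $\mu=\infty$ means $\xi=0$ and gives the hard margin model (L1-QSSVM). Imposing $W=0$ gives the standard SVM with objective $m\|b\|^2+\mu\sum_i\xi_i$, which we call (SVM$_\mu$). We denote the multipliers of the margin constraints by $\alpha\in\mathbb R^m_+$.

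## 4 Theoretical Properties of the Regularized Models

### 4.1 The Exact Threshold for Reduction to the SVM

Let $R=\max_i\|x_i-\bar x\|$. Let $\gamma$ be the largest geometric margin of a separating hyperplane, with $m/\gamma^2=\infty$ if there is none.

**Theorem 4.1** (Exact threshold). *Let $0<\mu\le\infty$, and assume linear separability if $\mu=\infty$. Let $\mathcal A$ be the set of optimal multipliers of (SVM$_\mu$), and put*
$$\lambda^*=\min_{\alpha\in\mathcal A}\Big|\sum_i\alpha_iy_i(x_i-\bar x)(x_i-\bar x)^T\Big|_\sharp .$$
*The solutions of (SVM$_\mu$) solve (L1-SQSSVM) if and only if $\lambda\ge\lambda^*$. If $\lambda>\lambda^*$, there are no other solutions. Moreover,*
$$\lambda^*\le R^2\min\{m/\gamma^2,\ \mu m_+,\ \mu m_-\},$$
*and for $\mu=\infty$ this bound is attained by some data set.*

*Proof.* Translating the data only reparametrizes $b$ and $c$, so assume $\bar x=0$. The quadratic term is then $\sum_i\|Wx_i\|^2+m\|b\|^2$, whose gradient in $W$ vanishes at $W=0$. The KKT conditions at a point with $W=0$ are therefore those of (SVM$_\mu$), together with $|\sum_i\alpha_iy_ix_ix_i^T|_\sharp\le\lambda$. This proves the equivalence.

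Let $\lambda>\lambda^*$ and let $\alpha$ attain $\lambda^*$. Every solution minimizes the Lagrangian at $\alpha$. The part of the Lagrangian that involves $W$ is at least $(\lambda-\lambda^*)\|w\|_1$, so $W=0$.

Since $y^T\alpha=0$, the multipliers have the same sum $A$ on both classes, and $A\le\mu\min\{m_+,m_-\}$. Stationarity and complementary slackness give
$$2A=2m\|b\|^2+\mu\sum_i\xi_i\le2m/\gamma^2,$$
because the optimal value of (SVM$_\mu$) is at most $m/\gamma^2$. On the ball of radius $R$, a product of two distinct coordinates lies in $[-R^2/2,R^2/2]$, and so does half the square of a coordinate. Hence $\lambda^*\le AR^2$.

For equality, take the six points $(1,\pm1)$, $(-\frac12,\pm\frac65)$, $(-\frac12,\pm\frac54)$, labeled by the sign of the second coordinate. Here $\bar x=0$, $R^2=2$ and $\gamma=1$. The multiplier is $6$ at $(1,\pm1)$ and zero elsewhere, so $\lambda^*=12=mR^2/\gamma^2$. ∎

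**Remark.** Let $X$ be the sample matrix. The sufficient value in [13] is at least $m\frac{\|\bar b\|^2}{2c_2}\|X\|\max_i\|x_i\|$, where $\bar b$ is the normal of a hyperplane with functional margin $1+c_2$. Since $\|\bar b\|\ge(1+c_2)/\gamma$, this is at least
$$2m\gamma^{-2}\|X\|\max_i\|x_i\|. \tag{5}$$
For centered data, (5) exceeds $mR^2/\gamma^2$ by the factor $2\|X\|/R$, which lies between $2$ and $2\sqrt m$.

### 4.2 Lagrange Multipliers on Gaussian Data

Assume (A1), (A2) and $m/n\to\infty$. Define
$$r_0=2p\,\psi_2(\kappa)\,m/d,\qquad \mathcal C_r=\{\alpha\in\mathbb R^m_+:\mathbf 1^T\alpha\ge r\,t^T\alpha\}.$$
These cones decrease as $r$ increases. Let $g\sim N(0,I_m)$ be independent of the data, and put $a_i=a_i(r)=(g_i+\kappa(1-rt_i))_+$. Then
$$g^T\alpha\le a^T\alpha\qquad\text{for all }\alpha\in\mathcal C_r. \tag{6}$$
We will apply Lemmas 2.1 and 2.2 conditionally on the $u_i$. To do so, note that if an event involving $u$ and $g$ holds w.h.p., then w.h.p. its conditional probability given $u$ exceeds $1/2$.

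**Lemma 4.2** (Moments). *Let $r_0/2\le r\le2r_0$. For fixed integers $j\ge1$, $l\ge0$ and a fixed polynomial $q$,*
$$\frac1d\sum_ia_i^j(rt_i)^lq(u_i)=\frac{r_0\,\nu(q)}{r\,\psi_2(\kappa)}\int_0^\infty\psi_j(\kappa-\kappa x)x^l\,dx+O_P(r^{-1}+d^{-1/2}).$$
*With an extra factor $y_i$ in the sum, the main term is absent. In particular, with errors of the same order,*
$$\frac{\|a\|^2}d\approx\frac{r_0}r,\qquad \frac{\mathbf 1^Ta}d\approx\frac{r\,t^Ta}d\approx\frac{r_0}{2\kappa r}. \tag{7}$$

*Proof.* For a small fixed $\tau_0$, the samples with $t_i>\tau_0$ contribute an amount exponentially small in $r^2$ to the expectation. The rest of the expectation is
$$\frac m{dr}\int_0^{r\tau_0}\psi_j(\kappa-\kappa x)x^l\,[p_q(x/r)\pm p_q(-x/r)]\,dx,$$
with the minus sign when $y_i$ is present. Lemma 3.1 gives the main term and the error $O(1/r)$. The same calculation for the squared summands shows that the variance is $O(1/d)$.

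For $(j,l)=(2,0),(1,0),(1,1)$, the integrals in the statement equal $\psi_3(\kappa)/(3\kappa)$, $\psi_2(\kappa)/(2\kappa)$ and $\psi_3(\kappa)/(6\kappa^2)$. Now (1) gives (7). ∎

Taking $r=2r_0$ in (6) and (7), Lemma 2.1 shows that w.h.p.
$$\mathcal C_{2r_0}\cap\ker Z^T=\{0\}. \tag{8}$$

For the rest of this subsection, fix $0<\delta\le1/4$ and assume
$$n^{1+\delta}\le m\le n^{1/\delta}. \tag{9}$$
The errors in Lemma 4.2 are then $O_P(n^{-\delta})$. Set
$$\varepsilon=n^{-\delta/2},\quad\eta=n^{-\delta/5},\quad\zeta=n^{-3\delta/4}\sqrt d,\quad r_\pm=(1\pm\varepsilon)r_0,\quad J=\{i:r_-t_i\le\log n\}.$$
W.h.p. we have $|J|\le Cn\log n$ and $\max_i(|g_i|+\|u_i\|)\le C\sqrt{\log n}$. In particular, $a(r_-)$ is supported on $J$.

**Lemma 4.3** (Scale of a separator). *Fix a linear functional $L$ on $\mathcal P$ with $L(f)=1$. The following hold w.h.p.*

*(a) Every unit vector $\alpha\in\mathcal C_{r_+}$ has $\|Z^T\alpha\|>\zeta$.*

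*(b) $\mathcal C_{r_-}\cap\ker Z^T\ne\{0\}$.*

*(c) If $q\in\mathcal P$ and $b'\in\mathbb R^d$ satisfy $y_i(q(u_i)+b'^Tv_i)\ge1$ for all $i$, then $L(q)\ge r_-$.*

*Proof.* By (7), $\|a(r_+)\|\le(1-\varepsilon/3)\sqrt d$ w.h.p. So (6) and Lemma 2.1 give $\|Z^T\alpha\|\ge\varepsilon\sqrt d/4>\zeta$ for all unit $\alpha\in\mathcal C_{r_+}$. This is (a).

Now let $r=r_-$. Choose a basis $q_1,\dots,q_l$ of $\ker L$ and put
$$e_i=\big(1-rt_i,\ y_iq_1(u_i),\dots,y_iq_l(u_i)\big)^T,\qquad K=\Big\{\alpha\in\mathbb R_+^J:\sum_i\alpha_ie_i=0\Big\}.$$
By Lemma 4.2, $d^{-1}\sum_ia_ie_i=O_P(n^{-\delta})$, and $d^{-1}\sum_ia_ie_ie_i^T$ converges in probability to a block diagonal matrix. Its blocks are a positive scalar and a positive multiple of $[\nu(q_jq_k)]$. The latter is positive definite by Lemma 3.1, since $f\notin\ker L$.

Hence there is a vector $\omega=O_P(n^{-\delta})$ such that $a_i'=a_i(1+\omega^Te_i)$ satisfies $\sum_ia_i'e_i=0$. W.h.p. $\max_{i\in J}\|e_i\|\le n^{o(1)}$, so $a'\in K$ and $\|a'-a\|\le n^{-\delta+o(1)}\|a\|$. Since $\sum_ia_i'(1-rt_i)=0$ and $a'$ has the same support as $a$, we have $g^Ta'=a^Ta'$. Therefore, w.h.p.,
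$$\|\Pi_Kg_J\|\ge a^Ta'/\|a'\|\ge(1-n^{-\delta+o(1)})\|a\|\ge(1+\varepsilon/3)\sqrt d .$$
Comparing the median with the mean gives $\mathbb E[\|\Pi_Kg_J\|^2\mid u]\ge(1+\varepsilon/2)d$ w.h.p. As $\varepsilon d/\sqrt{|J|}\to\infty$, Lemma 2.2 in $\mathbb R^J$ yields a nonzero $\alpha\in K$ with $Z^T\alpha=0$. This proves (b).

For (c), multiply the inequalities by this $\alpha$ and add. Since $q-L(q)f\in\ker L$,
$$\mathbf 1^T\alpha\le\sum_i\alpha_iy_iq(u_i)=L(q)\,t^T\alpha=L(q)\,\mathbf 1^T\alpha/r_- .\qquad∎$$

The normalized multipliers of both problems studied below will belong to
$$\mathcal N=\{\alpha\in\mathcal C_{r_-}:\|\alpha\|=1,\ \|Z^T\alpha\|\le\zeta\}.$$
This set depends on the data only through $(t,Z)$.

**Lemma 4.4** (Localization). *W.h.p., $\mathcal N$ is nonempty and has diameter at most $n^{-\delta/11}$. Moreover, uniformly over $\alpha\in\mathcal N$,*
$$\|\alpha\|_\infty\le2\eta,\qquad\|\alpha_{J^c}\|\le\eta,\qquad\|\alpha\|_1=(1+o(1))\frac{\sqrt d}{2\kappa}.$$

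*Proof.* Lemma 4.3(b) shows that $\mathcal N\neq\emptyset$. Let $\ell(\alpha)=2\kappa d^{-1/2}\sum_{i\in J}\alpha_i$. Let $\mathcal B$ be the set of unit vectors $\beta$ supported on $J$ with $\|\beta\|_\infty\le\eta$ and $|\ell(\beta)-1|\le\eta$. For $a=a(r_-)$, (7) shows that w.h.p. $a/\|a\|\in\mathcal B$ and $\|a\|\le(1+\varepsilon)\sqrt d$.

Let $K$ consist of the unit vectors in $\mathcal C_{r_-}$ at distance at least $\eta$ from $\mathcal B$. It depends only on $t$. By (6) and $\varepsilon=o(\eta^2)$, w.h.p. every $\alpha\in K$ satisfies
$$g^T\alpha\le a^T\alpha\le\|a\|(1-\eta^2/2)\le(1-\eta^2/3)\sqrt d .$$
Lemma 2.1 gives $\|Z^T\alpha\|\ge\eta^2\sqrt d/4>2\zeta$ on $K$. Thus every unit $\alpha\in\mathcal C_{r_-}$ with $\|Z^T\alpha\|\le2\zeta$ lies within $\eta$ of $\mathcal B$. This gives the first two estimates, and also
$$\ell(\alpha)=1+O(\eta\sqrt{\log n}). \tag{10}$$
The third estimate follows from (10) and $\|\alpha\|_1\ge r_-t^T\alpha\ge\|\alpha_{J^c}\|_1\log n$.

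Finally, let $\alpha,\alpha'\in\mathcal N$. They are nonnegative, so $\|\alpha+\alpha'\|\ge1$, and (10) also applies to $(\alpha+\alpha')/\|\alpha+\alpha'\|$. Since $\ell$ is linear, $\|\alpha+\alpha'\|=2+O(\eta\sqrt{\log n})$. The parallelogram law gives $\|\alpha-\alpha'\|^2=O(\eta\sqrt{\log n})$. ∎

**Lemma 4.5** (Quadratic statistics). *Let $\alpha$ be any random vector that w.h.p. lies in $\mathcal N$, has at most $2n$ nonzero entries, and satisfies $y^T\alpha=0$. Put*
$$M=\sum_i\alpha_iy_iz_iz_i^T,\qquad h_k=\sum_i\alpha_i(u_{ik}-\bar u_k)z_i\quad(k\in S).$$
*Then $\|M\|\le d^{1-\delta/6}$ w.h.p., and*
$$\|M\|_F=(1+o_P(1))d,\qquad \operatorname{tr}M=o_P(d),\qquad \|h_k\|^2=(\sigma_k^2+o_P(1))d .$$

*Proof.* The spectral bound follows from (2) and $\|\alpha\|_\infty\le2\eta$.

Let $\beta$ be the restriction to $J$ of the lexicographically first point of $\mathcal N$. It is a function of $(t,Z)$, and $\|\alpha-\beta\|\le2n^{-\delta/11}$ by Lemma 4.4. The difference $\alpha-\beta$ has $O(n\log n)$ nonzero entries. By (2), replacing $\alpha$ by $\beta$ changes $\|M\|_F/d$ and $\|h_k\|/\sqrt d$ by $o(1)$.

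Condition on $(t,Z)$. After the replacement, both normalized sums have the form $\sum_{i\in J}\beta_i\omega_iY_i$, where
$$(\omega_i,Y_i)=(y_i,\ z_iz_i^T/d)\quad\text{or}\quad(\omega_i,Y_i)=(u_{ik}-\bar u_k,\ z_i/\sqrt d).$$
The $Y_i$ are now fixed. By (2) and (3), their Gram matrix $\Gamma$ satisfies $\|\Gamma\|\le n^{o(1)}$ and $\Gamma_{ii}=1+o(1)$. The $\omega_i$ are independent. By (4), uniformly on $J$, they have means $O(n^{-\delta}\log n)$, bounded fourth moments, and variances $1+o(1)$ or $\sigma_k^2+o(1)$, respectively.

The means contribute $o(1)$ to the norm of the sum. After centering, the squared norm has expectation $1+o(1)$ or $\sigma_k^2+o(1)$. Its variance is at most
$$C\sum_{i,j}\beta_i^2\beta_j^2\Gamma_{ij}^2\le C\|\beta\|_\infty^2\|\Gamma\|^2=o(1).$$
This proves the claims on $\|M\|_F$ and $\|h_k\|$.

Since $y^T\alpha=0$, we have $\operatorname{tr}M/d=\sum_i\alpha_iy_i(\|z_i\|^2/d-1)$. By (3) and the Cauchy–Schwarz inequality, replacing $\alpha$ by $\beta$ costs $n^{-\delta/11+o(1)}$. The resulting sum has conditional mean $O(n^{-\delta+o(1)})$ and conditional variance $O(\log n/n)$. ∎

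### 4.3 The Threshold on Linearly Separable Gaussian Data

**Theorem 4.6** (Asymptotics of $\lambda^*$). *Let the $x_i$ be independent $N(0,I_n)$ vectors. Let $y_i=\operatorname{sign}(x_i^Tb^*)$, where $b^*$ is an independent, uniformly distributed unit vector. Under (9), the threshold of (L1-QSSVM) satisfies*
$$\lambda^*=\Big(\frac{16\,\varphi(\kappa)^2}{\pi\kappa^5}+o_P(1)\Big)\frac{m^3\sqrt{\log n}}{n^{5/2}},\qquad\frac{16\,\varphi(\kappa)^2}{\pi\kappa^5}\approx5.065 .$$

*Proof.* Let $b$ be the SVM normal vector and write its multiplier as $2m\beta$. Then
$$b=\sum_i\beta_iy_ix_i,\qquad y^T\beta=0,\qquad\mathbf 1^T\beta=\|b\|^2 .$$
By Lemma 3.2, $\beta$ is unique and has at most $n+1$ nonzero entries. Put $\alpha=\beta/\|\beta\|$ and $N=\sum_i\alpha_iy_i(x_i-\bar x)(x_i-\bar x)^T$. Theorem 4.1 gives $\lambda^*=2m\|\beta\|\,|N|_\sharp$.

To estimate $\|\beta\|$ and the eigenvalues of $N$, we may rotate $b^*$ to the first coordinate vector. This is the linear case of (A1), with $p=(2\pi)^{-1/2}$. Lemma 4.3(c), with $L$ the slope, gives $\|b\|\ge b_1\ge r_-$. Since $t^T\beta=b_1\le\|b\|$, we have $\beta\in\mathcal C_{\|b\|}$. Also $\|\beta\|\ge\|b\|^2/\sqrt{n+1}$, so
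$$\|Z^T\alpha\|\le\|b\|/\|\beta\|\le\sqrt{n+1}/r_-\le\zeta .$$
Thus $\alpha\in\mathcal N$, and Lemma 4.3(a) gives $\|b\|<r_+$. By Lemma 4.4,
$$\|\beta\|=(1+o_P(1))\,2\kappa r_0^2/\sqrt n .$$

Pad the matrix $M$ of Lemma 4.5 with a zero first row and column. It differs from $N$ by the first row and column of $\sum_i\alpha_iy_ix_ix_i^T$ and by $-(b\bar x^T+\bar xb^T)/\|\beta\|$. This difference has rank at most four. Its Frobenius norm is at most $n^{1/2+o(1)}$, by (2), $\max_i|u_i|\le C\sqrt{\log n}$, $\|b\|/\|\beta\|\le\zeta$ and $\|\bar x\|\le1$.

So $N$ satisfies the hypotheses of Lemma 2.3(b) in probability. In the original coordinates its law is rotation invariant, because $b^*$ is uniform. Hence $|N|_\sharp=(2+o_P(1))\sqrt{\log n}$, and
$$\lambda^*=(8\kappa+o_P(1))\,mr_0^2\sqrt{\log n/n}.$$
Substitute the value of $r_0$ and use (1). ∎

On these data, (5) has order $m^{7/2}n^{-3/2}$. This exceeds $\lambda^*$ by a factor of order $n\sqrt{m/\log n}$.

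### 4.4 Detection of a Sparse Hessian

We turn to the quadratic case. Let $\mu=\theta\lambda$ with $0<\theta\le\infty$, where $\theta$ does not depend on $\lambda$. We say that the model **detects** $W^*$ if, w.h.p., for all sufficiently large $\lambda$ every solution satisfies
$$W_{jk}=0\ \text{ for all }(j,k)\notin S\times S,\qquad\Big\|\frac w{\|w\|_1}-\frac{w^*}{\|w^*\|_1}\Big\|_1=o(1).$$
The $o(1)$ is uniform over these solutions. Detection implies that every nonzero entry of $W^*$ is found with the correct sign. If $W_0$ has no zero entries, then $W$ has exactly the sign pattern of $W^*$. For general $W_0$, the exact pattern is obtained by discarding the entries of $w/\|w\|_1$ whose magnitude is below a small fixed level.

Let (LP) be the problem of minimizing $\|w\|_1+\theta\sum_i\xi_i$ under the constraints of (L1-SQSSVM). Its dual is
$$\max\ \mathbf 1^T\alpha\quad\text{s.t.}\quad0\le\alpha_i\le\theta,\quad y^T\alpha=0,\quad\sum_i\alpha_iy_ix_i=0,\quad\Big|\sum_i\alpha_iy_ix_ix_i^T\Big|_\sharp\le1 .$$
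Let (R-LP) be (LP) with $W$ restricted to $S\times S$. Its dual omits exactly the constraint $\Delta(\alpha)\le1$, where
$$\Delta(\alpha)=\max\Big\{\Big|\sum_i\alpha_iy_iz_iz_i^T\Big|_\sharp,\ \max_{k\in S}\Big\|\sum_i\alpha_iu_{ik}z_i\Big\|_\infty\Big\}.$$
Every dual feasible point of (R-LP) satisfies
$$Z^T\alpha=0,\qquad t^T\alpha=\sum_i\alpha_iy_if(u_i)\le\|w^*\|_1. \tag{11}$$

The dual of (R-LP) is unchanged when $Z$ is replaced by $ZO$ with $O$ orthogonal. So, if $\alpha$ is its optimal solution of least norm, the matrix and the vectors in $\Delta(\alpha)$ have rotation invariant laws, and Lemma 2.3 applies to them.

Part (a) of the next lemma is an instance of the perturbation theorem of Mangasarian and Meyer [10].

**Lemma 4.7.** *(a) For all sufficiently large $\lambda$, every solution of (L1-SQSSVM) solves (LP).*

*(b) If some dual optimum of (R-LP) has $\Delta<1$, every solution of (LP) vanishes outside $S\times S$.*

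*(c) If every dual optimum of (R-LP) has $\Delta>1$, no solution of (LP) vanishes outside $S\times S$.*

*Proof.* (a) Let $P$ be the objective of (LP), $P^*$ its optimal value, and $Q=\sum_i\|Wx_i+b\|^2$. The nonnegative quadratic $Q$ attains its minimum over the feasible points with $P\le P^*$. This constraint is polyhedral, so it has a multiplier $\lambda_0$, and the same point minimizes $Q+\lambda_0P$ over the feasible set. Comparison with this point shows that any minimizer of $Q+\lambda P$ satisfies $(\lambda-\lambda_0)(P-P^*)\le0$.

(b) Such a vector is dual optimal for (LP). Apply complementary slackness.

(c) Otherwise the two programs have the same value. A dual optimum of (LP) is then a dual optimum of (R-LP) with $\Delta\le1$. ∎

**Lemma 4.8.** *Let $m/n\to\infty$ and $\epsilon_n\to0$. Consider the functions $q(u)+b'^Tv$, with $q\in\mathcal P$, for which $y_i(q(u_i)+b'^Tv_i)\le0$ holds for at most $\epsilon_nm$ samples. W.h.p. their Hessians satisfy $w/\|w\|_1=w^*/\|w^*\|_1+o(1)$, uniformly.*

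*Proof.* These classifiers belong to a class of VC dimension $O(n)$. By uniform convergence, their error probabilities are $o_P(1)$, uniformly. With $\rho=\|b'\|$ and an independent $G\sim N(0,1)$, the error probability is $\mathbb P(yq(u)+\rho G\le0)$.

Normalize $(q,\rho)$ to the unit sphere of $\mathcal P\times\mathbb R$. The error probability is continuous there, because $yq(u)+\rho G$ has no atom at zero. If it vanishes, then $\rho=0$ and $qf\ge0$ everywhere. By (A2), $f$ changes sign at each of its zeros, so $q$ vanishes on $\{f=0\}$. By Lemma 3.1, $q$ is a positive multiple of $f$. Compactness and $W_0\ne0$ finish the proof. ∎

**Theorem 4.9** (Phase transition for the hard margin). *Assume (A1), (A2) and $W_0\ne0$. Put*
$$m^*=\frac{\kappa^2}{4\varphi(\kappa)\;p\,\|w^*\|_1\,\max\{2,\sqrt2\,\sigma\}}\cdot\frac{n^{3/2}}{\sqrt{\log n}} .$$

*(a) If $m/n\to\infty$ and $\limsup m/m^*<1$, then (L1-QSSVM) detects $W^*$.*

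*(b) If $\liminf m/m^*>1$ and $m\le n^{O(1)}$, then w.h.p., for all sufficiently large $\lambda$, every solution of (L1-QSSVM) has a nonzero entry outside $S\times S$.*

*Proof.* Take $\theta=\infty$ and fix a solution of (R-LP). Apply Lemma 3.2 with $T$ consisting of the monomials of degree at most one and the quadratic monomials present in this solution. Complementary slackness and stationarity in these coordinates show that the dual optimum $\hat\alpha$ is unique and has at most $|T|\le2n$ nonzero entries. Let $V=\mathbf 1^T\hat\alpha$ be the optimal value. By passing to subsequences, we may assume that either (9) holds or $m\le n^{5/4}$.

*Case 1: (9) holds.* For $q\in\mathcal P$ with Hessian vector $w$, let $L(q)=\operatorname{sign}(w^*)^Tw/\|w^*\|_1$. Lemma 4.3(c) gives $V\ge r_-\|w^*\|_1$. By (11), $\hat\alpha/\|\hat\alpha\|\in\mathcal N$. Lemma 4.3(a) and (11) give $V<r_+t^T\hat\alpha\le r_+\|w^*\|_1$. Lemma 4.4 and (1) therefore yield
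$$\|\hat\alpha\|=(1+o_P(1))\frac{2\kappa r_0\|w^*\|_1}{\sqrt d}=(1+o_P(1))\frac{4\varphi(\kappa)}{\kappa^2}\,p\|w^*\|_1\frac m{n^{3/2}} .$$
Because $Z^T\hat\alpha=0$, we may replace $u_{ik}$ by $u_{ik}-\bar u_k$ in $\Delta(\hat\alpha)$. Lemma 4.5 and Lemma 2.3(b), (c) then give
$$\Delta(\hat\alpha)=(1+o_P(1))\,\|\hat\alpha\|\max\{2,\sqrt2\,\sigma\}\sqrt{\log n}=(1+o_P(1))\frac m{m^*}.$$

*Case 2: $m\le n^{5/4}$.* By (8) and (11), $V\le2r_0\|w^*\|_1=O(n^{1/4})$. On the unit vectors with $\|\alpha\|_1\le\sqrt d/\log n$, we have $g^T\alpha\le\|g\|_\infty\sqrt d/\log n=o(\sqrt d)$ w.h.p. By Lemma 2.1, $\ker Z^T$ contains none of them. Hence
$$\|\hat\alpha\|\le V\log n/\sqrt d\le n^{-1/4+o(1)}.$$
Let $M=\sum_i\hat\alpha_iy_iz_iz_i^T$. By (2), both $\|M\|_F/d$ and $\|\sum_i\hat\alpha_iu_{ik}z_i\|/\sqrt d$ are at most $n^{-1/4+o(1)}$. By (3) and $y^T\hat\alpha=0$, we have $|\operatorname{tr}M|/d\le CV\sqrt{\log n/n}=o(1)$. Lemma 2.3(a), (c) give $\Delta(\hat\alpha)=o_P(1)$.

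Thus w.h.p. $\Delta(\hat\alpha)<1$ in (a) and $\Delta(\hat\alpha)>1$ in (b). Lemma 4.7 gives the statements about entries outside $S\times S$. In (a) the solutions make no training errors, so Lemma 4.8 gives the convergence of $w/\|w\|_1$. ∎

For example, let $f(u)=(u^2-1)/2$ with $s=1$, so that $W^*$ has one nonzero entry. Then $p=2\varphi(1)$, $\sigma=1$ and $m^*\approx0.324\,n^{3/2}/\sqrt{\log n}$. The exact pattern is found below this sample size and lost above it.

**Remark.** A lower bound on $m$ of order $n$ is necessary. If $\limsup m/n<2$, Wendel's theorem [19] shows that w.h.p. the $z_i$ lie in an open half-space. The data are then linearly separable, and Theorem 4.1 gives $W=0$ for large $\lambda$.

**Remark.** For each $\lambda$, the soft and hard margin models agree once $\mu$ is large [13, Theorem 4.5]. So Theorem 4.9(b) contradicts [13, Corollary 4.6.2] on a set of data of positive measure. The argument there reuses the KKT conditions of an unpenalized restricted problem, and these lack the term $\lambda\operatorname{sign}(w_j)$ on the support of $w$.

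The failure disappears if $\mu$ is kept in the right proportion to $\lambda$.

**Theorem 4.10** (Detection with a soft margin). *Assume (A1), (A2), $W_0\ne0$ and $m/n\to\infty$. Let $\mu=\theta\lambda$, where $\theta m\to\infty$ and $\theta m=o(\sqrt n/\log n)$. Then (L1-SQSSVM) detects $W^*$. In particular, $\mu=n^{1/4}\lambda/m$ works for every such $f$, with no upper bound on $m$.*

*Proof.* Let $\alpha$ be the dual optimum of (R-LP) of least norm, and let $M=\sum_i\alpha_iy_iz_iz_i^T$. We have $0\le\alpha_i\le\theta$, $y^T\alpha=0$ and $\|Z\|^2=O_P(m)$. Therefore
$$\|M\|_F\le\sqrt d\,\theta\|Z\|^2=O_P(\theta m\sqrt d),\qquad|\operatorname{tr}M|\le\theta\sum_i\big|\|z_i\|^2-d\big|=O_P(\theta m\sqrt d),$$
and $\|\sum_i\alpha_iu_{ik}z_i\|\le\theta\|Z\|(\sum_iu_{ik}^2)^{1/2}=O_P(\theta m)$. Lemma 2.3 gives $\Delta(\alpha)=O_P(\theta m\log n/\sqrt n)=o_P(1)$. By Lemma 4.7, the solutions for large $\lambda$ solve (LP) and vanish outside $S\times S$.

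Compare such a solution with the function $rf$, where $r=\sqrt{\theta m}$. This gives
$$\frac1m\sum_i\xi_i\le\frac{r\|w^*\|_1}{\theta m}+\frac1m\,\#\{i:t_i\le1/r\}=o_P(1).$$
The left side bounds the fraction of training errors, so Lemma 4.8 applies. ∎

## 5 Conclusion

A large $\ell_1$ penalty reduces the quadratic surface SVM to the linear one at an explicit threshold. Whether it detects a nonzero sparse Hessian depends on the sample size and on the ratio $\mu/\lambda$. The table summarizes the results.

| Data | Model | Result |
|---|---|---|
| Arbitrary | Soft margin, or hard margin if linearly separable | SVM solution iff $\lambda\ge\lambda^*$, with $\lambda^*\le R^2\min\{m/\gamma^2,\mu m_\pm\}$ |
| Gaussian, linear labels | Hard margin | $\lambda^*\approx5.065\,m^3n^{-5/2}\sqrt{\log n}$ |
| Gaussian, sparse quadratic labels | Hard margin, large $\lambda$ | Detection for $n\ll m<m^*$, failure for $m^*<m\le n^{O(1)}$ |
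| Gaussian, sparse quadratic labels | $\mu=n^{1/4}\lambda/m$, large $\lambda$ | Detection for all $m\gg n$ |

The probabilistic results assume isotropic Gaussian features, a smooth separating surface and a fixed number of relevant features. It would be useful to relax each of these assumptions. We have also not determined when zeros of $W_0$ inside the relevant block are reproduced exactly, without thresholding.

## Appendix A. Proof of Lemma 2.3

For a fixed unit vector $a$, the vector $Oa$ has the law of $g/\|g\|$ with $g\sim N(0,I_d)$. This gives (c).

Subtracting $(\operatorname{tr}M/d)I$ changes $|O^TMO|_\sharp$ by at most $|\operatorname{tr}M|/d$. It does not increase $\|M\|_F$, and it preserves the hypotheses of (b), possibly with a smaller $c$. So assume $\operatorname{tr}M=0$, and put $N=O^TMO$. For symmetric $A$, we use the bound [2, Example 2.12]
$$\mathbb P\big(|g^TAg-\operatorname{tr}A|>2\|A\|_F\sqrt x+2\|A\|x\big)\le2e^{-x}. \tag{12}$$
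By polarization, for fixed unit vectors $a,a'$, with probability $1-O(d^{-3})$,
$$|a^TNa'|\le C\big(\|M\|_F\sqrt{\log d}+\|M\|\log d\big)/d. \tag{13}$$
A union bound proves (a).

For the upper bound in (b), take $x=2\log d$ in (12). This gives $\frac12\max_j|N_{jj}|\le(\sqrt2+o(1))\sqrt{\log d}$ w.h.p. Let $o_j$ be the columns of $O$. Since $\|M^2\|_F\le\|M\|\|M\|_F=O(d^{2-c})$, (12) also gives $\|Mo_j\|^2=(1+o(1))d$ for all $j$, w.h.p. Given $o_j$, the column $o_k$ is uniform on the unit sphere of $o_j^\perp$, so
$$\mathbb P\big(|N_{jk}|>x\|Mo_j\|/\sqrt{d-1}\big)\le2e^{-x^2/2}.$$
A union bound over $j<k$ gives $|N|_\sharp\le(2+o_P(1))\sqrt{\log d}$.

For the lower bound we couple columns of $O$ with Gaussian vectors, in the spirit of [7]. Let $l=\lfloor d/\log d\rfloor$. Write a standard Gaussian $d\times2l$ matrix as $G=\sqrt d\,O'B$, where $B=(G^TG/d)^{1/2}$. The matrix $O'$ is independent of $B$ and may be taken to be the first $2l$ columns of $O$. Also $\|B-I\|=o_P(1)$.

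Let $N'=O'^TMO'$, a principal submatrix of $N$. Then
$$G^TMG/d-N'=(B-I)N'B+N'(B-I).$$
By (13), applied conditionally on $B$, the largest entry of this difference is $o_P(\sqrt{\log d})$.

Condition on the columns $G_1,\dots,G_l$. The $l^2$ variables $G_j^TMG_k/d$ with $j\le l<k$ are then centered and jointly Gaussian. By (12) for $M^2$ and polarization, w.h.p. their variances are $1+o(1)$ and their covariances are $o(1)$, uniformly. The Sudakov–Fernique inequality and Gaussian concentration show that their maximum is at least $(1-o_P(1))\sqrt{2\log l^2}=(2-o_P(1))\sqrt{\log d}$. ∎

## Appendix B. Proof of Lemma 3.1

The linear case is immediate, so let $W_0\ne0$. We first show that $\|\nabla f\|$ is bounded below on a slab $\{|f|\le\tau_0\}$. If $\nabla f$ has no zero, its range is an affine subspace avoiding the origin. If $\nabla f(u_0)=0$, then $f(u_0)\ne0$ by (A2), and diagonalizing $W_0$ gives $\|\nabla f(u)\|^2\ge c|f(u)-f(u_0)|$ for some $c>0$. The claim follows in both cases.

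The field $F=q\varphi_s\nabla f/\|\nabla f\|^2$ has Gaussian decay on the slab, and its flux through $\{f=\tau\}$ is $p_q(\tau)$. By the divergence theorem,
$$p_q(\tau)-p_q(\tau')=\int_{\tau'<f<\tau}\operatorname{div}F\,du .$$
On the slab, $|\operatorname{div}F|\le\tilde q\varphi_s$ for some nonnegative polynomial $\tilde q$. Hence $p_q$ is bounded near zero for every polynomial $q$, and in particular so is $p_{\tilde q}$. The coarea formula now gives $|p_q(\tau)-p_q(\tau')|\le\int_{\tau'}^\tau p_{\tilde q}\le C(\tau-\tau')$.

Suppose that $q\in\mathcal P$ vanishes on $\{f=0\}$, and let $W_q$ be its Hessian. Choose a zero $u_1$ of $f$ and a direction $e$ with $e^TW_0e\ne0$ and $e^T\nabla f(u_1)\ne0$. Every line in direction $e$ that passes close to $u_1$ meets $\{f=0\}$ in two distinct points. On each such line, $q$ and $f$ share these two roots, so
$$q=\frac{e^TW_qe}{e^TW_0e}\,f .$$
This identity holds on an open set, and hence everywhere. ∎

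## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3, 2014.

[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20, 1995.

[4] I. Dagher. Quadratic kernel-free non-linear support vector machine. *Journal of Global Optimization*, 41, 2008.

[5] Z. Deng, A. Kammoun and C. Thrampoulidis. A model of double descent for high-dimensional binary linear classification. arXiv:1911.05822.

[6] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, 1988.

[7] T. Jiang. How many entries of a typical orthogonal matrix can be approximated by independent normals? *Annals of Probability*, 34, 2006.

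[8] G. Li and W. Song. Newton method for soft quadratic surface support vector machine with 0-1 loss function. arXiv:2605.09361.

[9] J. Luo, S.-C. Fang, Z. Deng and X. Guo. Soft quadratic surface support vector machine for binary classification. *Asia-Pacific Journal of Operational Research*, 33, 2016.

[10] O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization*, 17, 1979.

[11] A. Montanari, F. Ruan, Y. Sohn and J. Yan. The generalization error of max-margin linear classifiers: benign overfitting and high dimensional asymptotics in the overparametrized regime. arXiv:1911.01544.

[12] H. Moosaei, A. Mousavi, M. Hladík and Z. Gao. Sparse L1-norm quadratic surface support vector machine with Universum data. *Soft Computing*, 27, 2023. arXiv:2104.01331.

[13] A. Mousavi, Z. Gao, L. Han and A. Lim. Quadratic surface support vector machine with L1 norm regularization. arXiv:1908.08616.

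[14] A. Mousavi, R. Zandvakili and Z. Gao. $\ell_0$-regularized quadratic surface support vector machines. arXiv:2501.11268.

[15] M. Opper, W. Kinzel, J. Kleinz and R. Nehl. On the ability of the optimal perceptron to generalise. *Journal of Physics A*, 23, 1990.

[16] S. Stojanovic, K. Donhauser and F. Yang. Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783.

[17] C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. In *Conference on Learning Theory*, 2015.

[18] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55, 2009.

[19] J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11, 1962.
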